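# A Short Convergence Proof for the Interior-Point $\ell_{\frac12}$-Penalty Method, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Tian, Yang and Meng states that their interior-point $\ell_{\frac12}$-penalty method reaches a KKT point if the penalty parameter stays bounded, and a Fritz John point if it diverges. A one-dimensional example shows that the second assertion is false as printed, because the limit may be infeasible. We give a short proof of the corrected theorem. If the inner loops return and the primal iterates are bounded, then either the method stops at a KKT point, up to its tolerance, or every accumulation point is a Fritz John point: of the original problem when it is feasible, and of a feasibility problem when it is not. The proof uses only the stopping tests, through one estimate on the slacks and one passage to the limit. We also give direct proofs of the first-order necessary conditions for the relaxed problem under the constraint qualifications of those authors, and of the termination of the Newton loop under boundedness and uniform positive definiteness assumptions.

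**Keywords:** Nonlinear programming, Lower-order penalty function, Interior-point method, Fritz John point, Global convergence.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad c_l(x)\le 0,\ \ l\in\mathcal I=\{1,\dots,m\},\tag{1}$$

with $f,c_l:\mathbb R^n\to\mathbb R$ of class $C^2$.

Interior-point methods for (1) have been combined with the $\ell_2$-penalty by Chen and Goldfarb [2] and with the $\ell_1$-penalty by Curtis [3], among others. Tian, Yang and Meng [12] use the $\ell_{\frac12}$-penalty; see [11] for other exponents. Write $[a]_+=\max\{a,0\}$ and $r_l(x)=[c_l(x)]_+^{1/2}$. They replace the penalty problem

$$\min_x\ f(x)+\rho\sum_l r_l(x)\tag{2}$$

by its quadratic relaxation

$$\min_{x,s}\ f(x)+\rho\sum_l s_l\quad\text{s.t.}\quad c_l(x)\le s_l^2,\ \ s_l\ge0,\ \ l\in\mathcal I,\tag{3}$$

and approach (3) through the barrier problems

$$\min_{x,s}\ \phi(x,s):=f(x)+\rho\sum_l s_l-\mu^2\sum_l\log\bigl(s_l^2-c_l(x)\bigr)-\mu\sum_l\log s_l .\tag{4}$$

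Three nested loops take Newton steps for (4), decrease $\mu$, and increase $\rho$.

Their main result [12, Theorem 3.3] assumes that (1) is feasible and that the primal iterates, the slacks and the Hessians are bounded. It asserts convergence (i) to a Karush–Kuhn–Tucker (KKT) point of (1) if $\rho$ and the multipliers stay bounded, and (ii) to a Fritz John (FJ) point of (1) if $\rho\to\infty$. It is preceded by seven lemmas and two theorems, and the proof of one key lemma is deferred to [2]. The proofs in [12] establish convergence along subsequences. We likewise describe accumulation points and make no claim that a whole sequence converges.

Assertion (ii) cannot be proved as printed: Section 4 gives a counterexample. Theorem 3.3 below proves (i), proves (ii) at every feasible accumulation point, and describes the infeasible ones. Since FJ points are feasible by definition, this establishes (ii) at exactly those accumulation points where it is true. The theorem does not assume that (1) is feasible, or that the slacks, multipliers or Hessians are bounded.

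The proof rests on Lemma 3.2 alone and is independent of the Newton iteration. A residual of size $\epsilon<\rho$ forces $s_l$ to lie within $3\epsilon/(\rho-\epsilon)$ of $r_l(x)$. After that, one normalization handles both $\mu\to0$ and $\rho\to\infty$, whether or not the multipliers are bounded.

The other theorems of [12] also admit shorter proofs. For the Newton loop with bounded scaling factors, we need no lower bound on the multipliers and no preliminary bound on their estimates. For the necessary conditions, we work with (2) directly, whereas [12] penalizes (3) a second time and applies results of [7, 8, 13].

Several ingredients are known. The alternative between an FJ point and an infeasible stationary point appears in [2], the closest earlier analysis, and in [5]. De Marchi and Themelis [4] eliminate the slacks from an $\ell_1$ penalty-barrier method, and our estimate is an approximate square-root counterpart of their identification of the slacks with $[c(x)]_+$. Normalizing multipliers is classical [6] and is also used in [12]. The line search estimate is the textbook one [9]. The use of Taylor expansions and Farkas' lemma for lower-order penalties is due to Yang and Meng [13], and parabolic arcs are standard in second-order theory [1].

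Section 2 treats the necessary conditions, Section 3 the method and its convergence, and Section 4 the counterexample.

## 2 Notations and Necessary Conditions

### 2.1 Notations and Definitions

Norms are Euclidean, $e$ is the vector of ones and $E$ is the identity matrix. The matrices $S,Y,U,C(x)$ are diagonal, with diagonals $s,y,u,c(x)$. Put $A(x)=[\nabla c_1(x),\dots,\nabla c_m(x)]$ and $G=S^2-C(x)$.

Let $\mathcal F$ and $\widehat{\mathcal F}$ be the feasible sets of (1) and (3), and let $\widehat{\mathcal F}^+$ be the open set on which all constraints of (3) are strict. The *feasibility problem* is

$$\min\ e^Ts\quad\text{s.t.}\quad (x,s)\in\widehat{\mathcal F}.\tag{5}$$

**Definition 2.1** *A feasible point of a smooth problem $\min\{g_0 : g_1,\dots,g_p\le0\}$ is an FJ point if there are $\lambda_0,\dots,\lambda_p\ge0$, not all zero, such that $\sum_{l=0}^p\lambda_l\nabla g_l=0$ and $\lambda_lg_l=0$ for $l\ge1$ at that point. It is a KKT point if one can take $\lambda_0>0$.*

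The requirement "not all zero" is omitted in [12, Definition 2.1]; we impose it. Define the residual

$$R(x,s,y,u;\rho,\mu)=\bigl(\nabla f(x)+A(x)y,\ \ \rho e-2Sy-u,\ \ Gy-\mu^2e,\ \ Su-\mu e\bigr).\tag{6}$$

A point $(x,s)\in\widehat{\mathcal F}$ is a KKT point of (3) exactly when $R(x,s,y,u;\rho,0)=0$ for some $y,u\ge0$.

### 2.2 First-Order Necessary Conditions

This subsection reproves [12, Theorem 2.1]. It is not needed later.

Fix $\rho>0$ and a local solution $(\hat x,\hat s)$ of (3). Then $\hat s=r(\hat x)$, since otherwise a slack could be decreased. The map $x\mapsto(x,r(x))\in\widehat{\mathcal F}$ is continuous, so $\hat x$ is a local solution of (2). Put

$$J=\{l: c_l(\hat x)=0\},\quad P=\{l:c_l(\hat x)>0\},\quad a_l=\nabla c_l(\hat x),\quad q_l(w)=w^T\nabla^2c_l(\hat x)w,$$

$$\Omega=\{w: a_l^Tw\le0\ (l\in J)\},\qquad \Lambda=\Bigl\{\lambda\in\mathbb R^J_+:\sum_{l\in J}\lambda_la_l=0\Bigr\},$$

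$$\mathcal L=\{(w,\beta): w\in\Omega,\ \ a_l^Tw\le2\hat s_l\beta_l\ (l\in P),\ \ \beta_l\ge0\ (l\notin P)\},$$

$$\psi(x,s)=\sum_l\Bigl([c_l(x)-s_l^2]_+^{1/2}+[-s_l]_+^{1/2}\Bigr).$$

Eight constraint qualifications are considered in [12]. Two are the linear independence of $\{a_l\}_{l\in J}$ and the Mangasarian–Fromovitz condition $\Lambda=\{0\}$. The others are the following.

- **(a)** $\mathcal L$ is the set of $(w,\beta)$ with $\limsup_{t\downarrow0}\psi(\hat x+tw,\hat s+t\beta)/t=0$.
- **(b)** Condition (c) holds, and $2\hat s_l^2q_l(w)\le(a_l^Tw)^2$ for $w\in\Omega$ and $l\in P$.
- **(c)** $q_l(w)\le0$ whenever $w\in\Omega$, $l\in J$ and $a_l^Tw=0$.
- **(d)** For each $w\in\Omega$ there is $\xi$ such that $a_l^T\xi+q_l(w)\le0$ for all $l\in J$ with $a_l^Tw=0$.
- **(e)** $\sum_{l\in J}\lambda_lq_l(w)\le0$ for $w\in\Omega$ and $\lambda\in\Lambda$.
- **(f)** $\mathcal L$ is the set of $(w,\beta)$ with $\liminf_{t\downarrow0,\,(w',\beta')\to(w,\beta)}\psi(\hat x+tw',\hat s+t\beta')/t=0$.

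We use two forms of Farkas' lemma [10, Chapter 7]. First, if $b^Tw\ge0$ on $\Omega$, then $-b$ is a nonnegative combination of $\{a_l\}_{l\in J}$. Second, the system $a_l^T\xi\le b_l$, $l\in J$, is solvable if $\sum_{l\in J}\lambda_lb_l\ge0$ for all $\lambda\in\Lambda$.

**Theorem 2.1** *If $\hat s>0$, or if one of the eight constraint qualifications holds, then $(\hat x,\hat s)$ is a KKT point of (3).*

*Proof.* We claim that for each $w\in\Omega$ there are $t_k\downarrow0$ and $w^k\to w$ with

$$r_l(\hat x+t_kw^k)=o(t_k)\qquad(l\in J).\tag{7}$$

If $\hat s>0$, then $J$ is empty and there is nothing to show.

Linear independence implies $\Lambda=\{0\}$, which implies (e), which implies (d) by Farkas' lemma. Conditions (b) and (c) imply (d) with $\xi=0$. Under (d), the claim follows with $w^k=w+t_k\xi/2$ from

$$c_l\bigl(\hat x+tw+\tfrac{t^2}2\xi\bigr)=t\,a_l^Tw+\tfrac{t^2}2\bigl(a_l^T\xi+q_l(w)\bigr)+o(t^2)\qquad(l\in J).$$

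Under (a) or (f), let $\beta_l=a_l^Tw/(2\hat s_l)$ on $P$ and $\beta_l=0$ elsewhere. Then $(w,\beta)\in\mathcal L$, so $\psi(\hat x+t_kw^k,\hat s+t_k\beta^k)=o(t_k)$ for some $t_k\downarrow0$ and $(w^k,\beta^k)\to(w,\beta)$. For $l\in J$ this gives $c_l(\hat x+t_kw^k)\le(t_k\beta_l^k)^2+o(t_k^2)=o(t_k^2)$. The claim is proved.

Near $\hat x$, the objective of (2) is $h+\rho\sum_{l\in J}r_l$, where $h=f+\rho\sum_{l\in P}\sqrt{c_l}$ is smooth. Local minimality and (7) give $\nabla h(\hat x)^Tw\ge0$ on $\Omega$. Hence $\nabla h(\hat x)+\sum_{l\in J}y_la_l=0$ for some $y_l\ge0$. Put $y_l=\rho/(2\hat s_l)$ on $P$, $y_l=0$ outside $J\cup P$, and $u_l=\rho-2\hat s_ly_l$. Then $y,u\ge0$ and $R(\hat x,\hat s,y,u;\rho,0)=0$. ∎

**Remark 2.1** In (d), one vector $\xi$ serves all indices $l$, as the equivalence of (d) and (e) in [12] requires. The theorem fails if $\xi$ may depend on $l$: take $f=x_1$, $c_{1,2}=x_1^2\pm x_2$, $\rho=1$ and $\hat x=0$.

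## 3 Interior-Point $\ell_{\frac12}$-Penalty Method

Sections 3.1–3.3 restate the method of [12].

### 3.1 The Primal-Dual Step

Fix $\rho,\mu>0$, $z=(x,s)\in\widehat{\mathcal F}^+$ and $y,u>0$. Write $A=A(x)$ and $B=\nabla^2f(x)+\sum_ly_l\nabla^2c_l(x)+\delta E$, where $\delta\ge0$. The direction $d=(\Delta x,\Delta s)$ and the multiplier estimates $\hat y,\hat u$ solve the Newton equations

$$R(x,s,\hat y,\hat u;\rho,\mu)=\bigl(-B\Delta x,\ \ 2Y\Delta s,\ \ Y(A^T\Delta x-2S\Delta s),\ \ -U\Delta s\bigr).\tag{8}$$

Eliminating $\hat y$ and $\hat u$ by means of the last two blocks gives, with $\mathcal N=G^{-1}Y$,

$$\mathcal Md=-\nabla\phi(z),\qquad \mathcal M=\begin{pmatrix}B+A\mathcal NA^T&-2A\mathcal NS\\-2S\mathcal NA^T&4S\mathcal NS+S^{-1}U-2Y\end{pmatrix}.\tag{9}$$

The shift $\delta$ serves to make $\mathcal M$ positive definite. Given constants $\theta\in(0,1)$ and $\tau\in(0,\frac12)$, the next point is $z+\alpha d$, where $\alpha$ is the largest of $1,\theta,\theta^2,\dots$ such that

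$$z+\alpha d\in\widehat{\mathcal F}^+,\qquad\phi(z+\alpha d)\le\phi(z)+\tau\alpha\nabla\phi(z)^Td.\tag{10}$$

### 3.2 Updating the Lagrange Multipliers

Let $0<\gamma_{\min}<1<\gamma_{\max}$. The numbers $\tilde y_l$ and $\tilde u_l$ are the projections of $\hat y_l$ and $\hat u_l$ onto the intervals

$$\Bigl[\min\Bigl\{\gamma_{\min}y_l,\frac{\mu^2}{G_{ll}}\Bigr\},\ \frac{\gamma_{\max}\mu^2}{G_{ll}}\Bigr],\qquad\Bigl[\min\Bigl\{\gamma_{\min}u_l,\frac{\mu}{s_l}\Bigr\},\ \frac{\gamma_{\max}\mu}{s_l}\Bigr],\tag{11}$$

evaluated at the old point. At the new point, the new multipliers must satisfy

$$u\ge2Sy.\tag{12}$$

They are $(\tilde y,\tilde u)$ if this pair satisfies (12). Otherwise they are $(\gamma_1\tilde y,\gamma_2\tilde u)$, with factors $0<\gamma_1\le1\le\gamma_2$ chosen so that (12) holds.

### 3.3 Specific Algorithms

Fix $\gamma\in(0,1)$, $\nu>1$, $\bar\epsilon\ge0$ and $\rho_0,\mu_0,\epsilon_0>0$.

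**Algorithm 1** (fixed $\rho,\mu,\epsilon_\mu>0$). Start in $\widehat{\mathcal F}^+$ with positive multipliers satisfying (12). Repeat the steps of Sections 3.1 and 3.2 until the current point and the latest estimates satisfy

$$\|R(x,s,\hat y,\hat u;\rho,\mu)\|<\epsilon_\mu,\qquad\hat y,\hat u\ge-\epsilon_\mu e.\tag{13}$$

Return $(x,s,\hat y,\hat u)$. We omit the hats on returned values.

**Algorithm 2** (fixed $\rho$). For $j=0,1,\dots$, obtain $(x^{j+1},s^{j+1},y^{j+1},u^{j+1})$ from Algorithm 1, started at $(x^j,s^j)$ with $(\mu,\epsilon_\mu)=\gamma^j(\mu_0,\epsilon_0)$. Return the first iterate that satisfies

$$\|R(x,s,y,u;\rho,0)\|\le\bar\epsilon,\qquad y,u\ge0.\tag{14}$$

**Algorithm 3.** Start at $(x^0,s^0)\in\widehat{\mathcal F}^+$ with $\|s^0\|>\bar\epsilon$. For $i=0,1,\dots$, stop if $\|s^i\|\le\bar\epsilon$. Otherwise obtain $(x^{i+1},s^{i+1},y^{i+1},u^{i+1})$ from Algorithm 2, started at $(x^i,s^i)$ with $\rho_i=\nu^i\rho_0$.

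**Remark 3.1** The analysis in [12] takes $\bar\epsilon=0$ and supposes that the outer iterates have been generated, so that they satisfy (14). We cover every $\bar\epsilon\ge0$. When $\bar\epsilon=0$, we understand Algorithm 2 to return an accumulation point of its primal-dual iterates, if one exists. Such a point satisfies (14) by continuity. The next call keeps $x$ and resets the slacks and multipliers to interior values.

### 3.4 Convergence Analysis

**Assumption 1:** The $x$-iterates of the algorithm under consideration are bounded.

**Assumption 2:** Within the given call of Algorithm 1, the matrices $B_k$ and the factors $\gamma_2$ are bounded, and $\mathcal M_k\succeq\sigma E$ for some $\sigma>0$.

Assumption 2 is needed only for Theorem 3.1. The bound on $B_k$ is [12, Assumption 4] for the shifted Hessians. The bound on $\mathcal M_k$ makes precise the requirement "sufficiently positive definite" of [12, Section 3.1], which is used there when limits of $\mathcal M_k$ are taken to be positive definite. Remark 3.2 deals with an adaptive choice of $\gamma_2$.

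**Lemma 3.1** *For compact $X\subset\mathbb R^n$ and $b\in\mathbb R$, the set $K=\{(x,s)\in\widehat{\mathcal F}^+:x\in X,\ \phi(x,s)\le b\}$ is compact.*

*Proof.* Let $N>0$ bound $|f|$ and all $|c_l|$ on $X$. On $K$,

$$\sum_l\bigl(\rho s_l-\mu^2\log(s_l^2+N)-\mu\log s_l\bigr)\le b+N.$$

Each summand is bounded below and tends to infinity with $s_l$, so $K$ is bounded. Every term of (4) is therefore bounded below on $K$, and hence also above. Thus $s_l$ and $s_l^2-c_l(x)$ stay away from zero on $K$, and $K$ is closed. ∎

**Theorem 3.1** *Under Assumptions 1 and 2, Algorithm 1 stops after finitely many iterations. If it is run without its stopping test, under the same assumptions, then its iterates are bounded and all their accumulation points are KKT points of (4).*

*Proof.* Consider an infinite run $z^k=(x^k,s^k)$. By (10) and Lemma 3.1, it stays in a compact set $K\subset\widehat{\mathcal F}^+$. Choose $\eta,L>0$ such that the closed $\eta$-neighborhood of $K$ lies in $\widehat{\mathcal F}^+$, and $\|\nabla\phi\|,\|\nabla^2\phi\|\le L$ there. By (9),

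$$p_k:=-\nabla\phi(z^k)^Td^k\ge\sigma\|d^k\|^2,$$

so $\|d^k\|\le L/\sigma$. For $0<\alpha\le\bar\alpha:=\min\{1,\sigma/L,\sigma\eta/L\}$, the step $\alpha d^k$ stays in that neighborhood and

$$\phi(z^k+\alpha d^k)-\phi(z^k)\le-\alpha p_k+\tfrac12L\alpha^2\|d^k\|^2\le-\tfrac12\alpha p_k.$$

Hence $\alpha_k\ge\theta\bar\alpha$, and step $k$ decreases $\phi$ by at least $\tau\theta\bar\alpha\sigma\|d^k\|^2$. Since $\phi$ is bounded on $K$, we get $d^k\to0$.

The upper endpoints in (11) are bounded on $K$, so $y^k$ and $u^k$ are bounded. The right-hand side of (8) therefore tends to zero:

$$R(z^k,\hat y^{k+1},\hat u^{k+1};\rho,\mu)\to0.$$

By the last two blocks, $\hat y^{k+1}-\mu^2G_k^{-1}e\to0$ and $\hat u^{k+1}-\mu S_k^{-1}e\to0$. So the estimates are bounded and eventually positive, and the first two blocks give $\nabla\phi(z^k)\to0$. Finally, $z^{k+1}-z^k\to0$, so by uniform continuity the residual still tends to zero with $z^{k+1}$ in place of $z^k$. Thus (13) holds for large $k$. ∎

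**Remark 3.2** The bound on $\gamma_2$ follows from the other assumptions if $\gamma_1$ is fixed and $\gamma_2$ is the least admissible factor. Indeed, the bound was not used to show that $d^k\to0$ and that $y^k$ is bounded. The third block of (8) then keeps $\hat y^k$ away from zero for large $k$. The same follows in turn for $\tilde y^k$ and $y^k$ by (11), for $u^k$ by (12), and for $\tilde u^k$ by (11). So the ratios $2s_l\tilde y_l/\tilde u_l$ are bounded, and with them $\gamma_2$.

The rest of the analysis uses only the stopping tests. Call $(x,s,y,u)$ *$(\rho,\epsilon)$-stationary* if

$$(x,s)\in\widehat{\mathcal F},\qquad\|R(x,s,y,u;\rho,0)\|\le\epsilon,\qquad y,u\ge-\epsilon e.$$

**Lemma 3.2** *(a) If $(x,s,y,u)$ is $(\rho,\epsilon)$-stationary and $\epsilon<\rho$, then*

$$0\le s_l-r_l(x)\le\frac{3\epsilon}{\rho-\epsilon}\qquad(l\in\mathcal I).\tag{15}$$

*(b) Let $(x^k,s^k,y^k,u^k)$ be $(\rho_k,\epsilon_k)$-stationary, and put $t_k=1/(1+\|y^k\|)$. Suppose that $x^k\to x^*$, that $\epsilon_k/\rho_k\to0$, and that $\{t_k\rho_k\}$ is bounded. Then $s^k\to s^*:=r(x^*)$, and a subsequence of $t_k(1,\rho_k,y^k,u^k)$ converges to some $(\lambda_0,\kappa,\lambda,v)\ge0$ with $\lambda_0+\|\lambda\|=1$ and*

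$$\lambda_0\nabla f(x^*)+A(x^*)\lambda=0,\quad2S^*\lambda+v=\kappa e,\quad\bigl((S^*)^2-C(x^*)\bigr)\lambda=0,\quad S^*v=0.\tag{16}$$

*Proof.* (a) The gap $\omega=s_l-r_l(x)$ satisfies $0\le\omega\le s_l$ and $\omega s_l\le s_l^2-r_l(x)^2\le s_l^2-c_l(x)$. The last three blocks of (6) give

$$(\rho-\epsilon)\,\omega\le\bigl(2s_l|y_l|+|u_l|\bigr)\omega\le2|y_l|\bigl(s_l^2-c_l(x)\bigr)+|u_l|s_l\le3\epsilon.$$

(b) Part (a) gives $s^k\to s^*$. Pass to a subsequence on which the bounded sequence $t_k(1,\rho_k,y^k)$ converges. Multiply the residual and the sign conditions by $t_k$, and note that $t_k\epsilon_k=(t_k\rho_k)(\epsilon_k/\rho_k)\to0$. The second block shows that $t_ku^k$ converges as well, and the assertions follow in the limit. ∎

**Theorem 3.2** *Fix $\rho>0$, and suppose that Algorithm 2 generates an infinite sequence satisfying Assumption 1. Then $\{(x^j,s^j)\}$ is bounded and each of its accumulation points is an FJ point of (3). If $\{y^j\}$ is bounded, each is a KKT point of (3).*

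*Proof.* By (13), the iterates are $(\rho,\epsilon)$-stationary with $\epsilon=\epsilon_\mu+\sqrt m(\mu+\mu^2)\to0$. So (15) bounds the slacks, and Lemma 3.2(b) applies to every convergent subsequence, with $\kappa=\lambda_0\rho$. For this $\kappa$, (16) is the FJ system of (3). If $\{y^j\}$ is bounded, then $\lambda_0>0$. ∎

We come to the main theorem.

**Theorem 3.3** *Suppose that every call of Algorithm 2 made by Algorithm 3 returns, and that $\{x^i\}$ is bounded.*

*(i) If the penalty parameter stays bounded, then Algorithm 3 stops, and its last iterate satisfies*

$$y\ge0,\quad\|\nabla f(x)+A(x)y\|\le\bar\epsilon,\quad c_l(x)\le\bar\epsilon^{\,2},\quad y_lc_l(x)\ge-\bar\epsilon\qquad(l\in\mathcal I).$$

*In particular, $x$ is a KKT point of (1) when $\bar\epsilon=0$.*

*(ii) If $\rho_i\to\infty$, then $\{s^i\}$ is bounded and $\|y^i\|\to\infty$. Let $x^*$ be any accumulation point of $\{x^i\}$. If $x^*\in\mathcal F$, then $x^*$ is an FJ point of (1), with $\lambda_0=0$. If $x^*\notin\mathcal F$, then $(x^*,r(x^*))$ is an FJ point of the feasibility problem (5).*

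*Proof.* By (14), iterate $i\ge1$ is $(\rho_{i-1},\bar\epsilon)$-stationary and has $y^i,u^i\ge0$.

(i) Since $\rho_i=\nu^i\rho_0$, the algorithm stops, with $\|s\|\le\bar\epsilon$. Then $c_l(x)\le s_l^2\le\bar\epsilon^{\,2}$ and $-y_lc_l(x)\le y_l(s_l^2-c_l(x))\le\bar\epsilon$. The other two inequalities are part of (14).

(ii) The slacks are bounded by (15). Let $s_l^i$ be the largest component of $s^i$. As the algorithm does not stop,

$$u_l^is_l^i\le\bar\epsilon<\|s^i\|\le\sqrt m\,s_l^i,$$

so $u_l^i<\sqrt m$. The second block of the residual now gives

$$\rho_{i-1}\le2s_l^iy_l^i+\sqrt m+\bar\epsilon=O(1+\|y^i\|).$$

Hence $\|y^i\|\to\infty$, and Lemma 3.2(b) applies along any subsequence with $x^i\to x^*$. It yields (16) with $\lambda_0=0$ and $\|\lambda\|=1$, which is the FJ system of (5). If $x^*\in\mathcal F$, then $s^*=0$, so $A(x^*)\lambda=0$ and $C(x^*)\lambda=0$. This is the FJ system of (1). ∎

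The infeasible alternative can be excluded in two familiar situations.

**Corollary 3.1** *In Theorem 3.3(ii), every accumulation point of $\{x^i\}$ is an FJ point of (1) if either*

*(a) problem (5) has no FJ point $(x,s)$ with $x\notin\mathcal F$; or*

*(b) $\bar\epsilon=0$, $\mathcal F\ne\emptyset$ and all $c_l$ are convex.*

*Proof.* Case (a) is immediate. In case (b), fix $\bar x\in\mathcal F$. By (14) and convexity,

$$\nabla f(x^i)^T(\bar x-x^i)\ge\sum_ly_l^i\bigl(c_l(x^i)-c_l(\bar x)\bigr)\ge\sum_ly_l^i(s_l^i)^2=\tfrac12\rho_{i-1}\,e^Ts^i.$$

The left-hand side is bounded. So $s^i\to0$, and every accumulation point is feasible. ∎

## 4 A Counterexample

Take $n=m=1$ and the problem

$$\min x^2\quad\text{s.t.}\quad1-x^4\le0,$$

whose solutions are $\pm1$. Use the values $\rho_0=\mu_0=\epsilon_0=0.1$ and $\gamma_1=1$ of [12, Section 4], the least admissible $\gamma_2$, the shift $\delta=0$, and any $\bar\epsilon\in[0,1)$.

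**Proposition 4.1** *Starting from $x^0=0$, every call of Algorithms 1 and 2 returns, all $x$-iterates equal $0$, all Hessians $B$ equal $2$, $s^i\to1$ and $\rho_i\to\infty$. Thus the hypotheses of [12, Theorem 3.3(ii)] hold, but the limit is infeasible and is not an FJ point of (1).*

*Proof.* At $x=0$ we have $f'=c'=c''=0$, and $(0,s)\in\widehat{\mathcal F}^+$ means $s>1$. So $B=2$ and $\mathcal M=\operatorname{diag}(2,D)$, where

$$D=\frac{4s^2y}{s^2-1}+\frac us-2y\ \ge\ 2y+\frac us>0.$$

By (9), $\Delta x=0$, so $x$ never moves.

We next check that each call of Algorithm 1 stops. By (12), $D\ge4s^2y/(s^2-1)$. Since $\mu\le\rho$,

$$D\Delta s=\frac{2\mu^2s}{s^2-1}+\frac\mu s-\rho\le\frac{2\mu^2s}{s^2-1}.$$

Hence $2y\Delta s\le\mu^2$, and the second block of (8) gives $2s\hat y+\hat u\ge\rho-\mu^2>0$. Within the call, $s$ is bounded by Lemma 3.1. So $\max\{\hat y,\hat u\}$ and the upper endpoints in (11) stay away from zero. As $\gamma_1=1\le\gamma_2$, so do $\max\{y,u\}$ and $D$. Theorem 3.1 and Remark 3.2 show that the call stops. Its output has $u>0$, because $|su-\mu|<\epsilon_\mu=\mu$.

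Suppose that a call of Algorithm 2 generates infinitely many iterates. Then $s^j\to1$ by (15), and (13) gives $u^j\to0$ and $y^j\to\rho/2$. If $\bar\epsilon>0$, the test (14) is therefore met after finitely many iterations. If $\bar\epsilon=0$, the call returns $(0,1,\rho/2,0)$.

In both cases $s^i\ge1>\bar\epsilon$ for all $i$. So Algorithm 3 never stops, $\rho_i\to\infty$, and $s^i\to1$ by (15). ∎

The point $0$ is a strict local minimizer of the penalty function $x^2+\rho[1-x^4]_+^{1/2}$ for every $\rho$. The obstruction thus lies in the penalty problem, and finding its local solutions more accurately would not remove it.

## 5 Conclusion

When the inner loops return and the primal iterates are bounded, the limiting behavior of the method follows from the slack estimate (15) and one normalization of the multipliers. The KKT assertion of [12, Theorem 3.3] holds as stated. The FJ assertion holds exactly at the feasible accumulation points. Infeasible accumulation points can occur even for feasible problems, and they give FJ points of the feasibility problem.
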